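# Jumps and Late Binding: The Complexity of Tail-Recursive HTN Acting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail recursion makes Hierarchical Task Network (HTN) planning decidable, because a recursive call in last position leaves no pending tasks behind. In de Silva's formalism for HTN *acting*, such a call does leave something behind: the untried methods that are kept for failure recovery. We ask whether it remains decidable if a tail-recursive problem has a successful execution trace, when there are no exogenous events and variables are bound only by executing actions. The answer depends on whether recovery may 'jump' over untried methods, and on the arity of the non-primitive tasks. Without jumps, the problem is undecidable even for propositional domains. With jumps, it is complete for the fast-growing class $\mathbf F_{\omega^\omega}$ at arity zero, complete for $\mathbf F_{\omega^{\omega^{\omega^\omega}}}$ at arity one, and undecidable at arity two. Consequently, no computable grounding preserves both tail recursion and the existence of a successful trace.

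## 1 Introduction

HTN planning searches for a refinement of abstract tasks into executable actions. Plan existence is undecidable in general [8]. A standard restriction that retains both recursion and interleaving is *tail recursion*, under which a method may recurse only through its last task. Plan existence is then EXPSPACE-complete for propositional domains and 2-EXPSPACE-complete for domains with variables [2].

De Silva [7] gives the same language a semantics for *acting*, in the style of Belief-Desire-Intention (BDI) agents. The agent remembers which methods it has not tried, and it may replace a blocked refinement by one of them. A replacement is a *jump* if it passes over a less abstract task that still has an untried method. De Silva shows that recovery yields action sequences that planning cannot, and that removing certain replacements from a trace can make jumps unavoidable. This suggests a question: does tail recursion still let us decide whether the agent can complete its tasks, and do jumps affect the answer?

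Work on the decidability of HTNs has concentrated on planning. Dekker and Behnke [6] identify Ackermann-complete fragments, Tang and Bercher [15] classify variants of tail recursion, and Balasubramanian [3] obtains decidability by bounding the interleaving. These models do not include failure recovery. Closer to our question, Winikoff and Cranefield [16] count the behaviours that failure handling adds to finite BDI goal-plan trees, and Bravetti and Zavattaro [4] study the decidability of termination for process calculi with interrupts and exceptions. We know of no complexity classification of tail-recursive HTN acting.

Our tools come from the theory of lossy channel systems and other well-structured systems [1, 9]. Reachability for lossy channels is $\mathbf F_{\omega^\omega}$-complete [5, 14]. Completeness results at higher levels are known for timed-arc Petri nets ($\mathbf F_{\omega^{\omega^\omega}}$ [11]) and priority channel systems ($\mathbf F_{\varepsilon_0}$ [10]); the latter work also considers lossy channels of nested words. Our lower bounds follow the method of Chambart and Schnoebelen [5], who compute a fast-growing function and then its inverse. At arity zero this is essentially their construction. At arity one we apply their ordinal coding to its own output, and prove that it still tolerates losses.

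Our contribution is the following classification of tail-recursive problems, under the assumptions of Section 3. The last two columns concern the existence of a successful trace.

| Domains | Planning [2] | Acting with jumps | Acting without jumps |
|---|---|---|---|
| propositional | EXPSPACE-complete | $\mathbf F_{\omega^\omega}$-complete | undecidable |
| task arity $\le1$ | in 2-EXPSPACE | $\mathbf F_{\omega^{\omega^{\omega^\omega}}}$-complete | undecidable |
| task arity $\le2$ | in 2-EXPSPACE | undecidable | undecidable |

Intuitively, untried methods form stacks, and jumps make those stacks lossy. One unbound argument lets the agent detect whether a jump has left a block of stack cells. Two let it detect whether any cell was skipped. Our lower bounds use only ordering constraints, as in [2], and our upper bounds also allow state-constraints.

## 2 Background: HTN Acting

We recall the definitions of [7]. A *problem* consists of a task network, a state $\mathcal I$ (a set of ground atoms), and a domain of operators and methods. Terms are function-free. Each primitive task, or *action*, has one STRIPS-like operator, whose variables all occur in its arguments and its precondition. A *method* pairs a non-primitive task, whose arguments are distinct variables, with a task network called its *body*.

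A *task network* $d=[S_d,\phi]$ has a set $S_d$ of labelled tasks $(n:t)$ and a set $\phi$ of constraints. We often identify a task with its label. A constraint is a possibly negated *ordering* constraint $(x\prec x')$, *before*-constraint $(l,x')$ or *after*-constraint $(x,l)$, or it is a *between*-constraint $(x,l,x')$; here $l$ is a literal. The *left end* $x$ is a label or an expression $\mathit{lst}[L]$, and the *right end* $x'$ is a label or an expression $\mathit{fst}[L]$, where $L$ is a set of labels. A left end is *finished* if it is an executed action or $\mathit{lst}[\emptyset]$.

A task $n$ is *primary* unless it occurs in the right end of a non-negated ordering constraint, or it is an action and some negated ordering constraint has left end $n$ or $\mathit{lst}[\{n\}]$.

A *configuration* is a triple $\langle d,\mathcal I,R\rangle$. The set $R$ contains *reduction couples* $\langle S,D\rangle$, where $S$ holds the tasks pursued for some reduced task and $D$ holds its untried bodies. Initially $R=\{\langle S_d,\emptyset\rangle\}$. There are three kinds of step.

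**Reduction.** A primary non-primitive task $n$ is replaced, in $d$ and in every couple, by the tasks $S_{new}$ of a relevant body. That body's constraints are added. In the old constraints, a left end $n$ becomes $\mathit{lst}[S_{new}]$, a right end $n$ becomes $\mathit{fst}[S_{new}]$, and $n$ is replaced by $S_{new}$ inside expressions. The couple $\langle S_{new},D\rangle$ is added to $R$, where $D$ contains the other relevant bodies.

**Action.** For a primary action $n$, let $\Phi$ be the conjunction of its precondition and the literals required by the following constraints: the before-constraints whose right end mentions $n$, and the after- and between-constraints whose left end is finished. The action is *applicable* if $\mathcal I\models\Phi\theta$ for a substitution $\theta$ that grounds $\Phi$.

Executing it applies $\theta$ to $d$ and $R$, applies its effects to $\mathcal I$, and removes $n$ from $S_d$ but not from the couples. It deletes the constraints whose right end mentions $n$, the ordering constraints with left end $n$ or $\mathit{lst}[\{n\}]$, and the after-constraints that contributed to $\Phi$. It also erases $n$ from all $\mathit{lst}$ expressions.

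**Replacement.** A couple $\langle S,D\rangle$ is *blocked* if $S$ contains a primary task of $d$, and every such task is an inapplicable action or a non-primitive task with no method. The tasks $S'=S\cap S_d$ may then be replaced by the tasks $S_{new}$ of a body taken out of $D$. The constraints change as follows:

1. in each expression containing all of $S'$, these labels are replaced by $S_{new}$;
2. each constraint still mentioning a label of $S$ is deleted;
3. the constraints of the new body are added.

In every couple whose set includes $S$, the set $S'$ is replaced by $S_{new}$. Couples that still meet $S'$ are discarded. The replacement is a *jump* if, beforehand, some couple whose set is a proper subset of $S$ had an untried body.

A *trace* is a finite sequence of steps from the initial configuration. It is *successful* if it ends with $S_d=\emptyset$, and *jump free* if it has no jump.

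### A Running Example

A rover has the task $\mathit{seek}(L)$ of obtaining a sample and reporting to some lander $L$. It has two methods, whose bodies are sequences:

$$\mathit{seek}(L)\to \mathit{drive};\ \mathit{seek}(L),\qquad\qquad \mathit{seek}(L)\to \mathit{drill};\ \mathit{send}(L).$$

Suppose that it chooses the first method $k$ times, and that the $k$-th $\mathit{drive}$ is inapplicable. The network has only two tasks. However, $R$ has $k$ nested couples, each holding the second body, and these bodies share the unbound variable $L$. A jump-free trace must recover at the youngest couple. A general trace may recover at any of the $k$ couples, discarding the younger ones.

## 3 Preliminaries and Assumptions

We keep the assumptions of [7]. Every body has at least two tasks and consistent ordering constraints. It has a *last* task, which is constrained to follow all the others and has no after-constraint (negated or not). The expressions $\mathit{fst}$ and $\mathit{lst}$ do not occur in the input. As in the main definitions of [7], we leave out negated between-constraints. We do not consider exogenous events.

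We also fix two points about variables, in agreement with the rover example of [7]. First, a relevant body shares the argument variables of the reduced task, and its other variables are fresh. Second, the substitution of an action binds exactly the variables of $\Phi$, to constants of the problem, and the action is inapplicable precisely when no such substitution works.

**Definition 1 (Tail Recursion and Arity).** A problem is *tail-recursive* [2] if its non-primitive task symbols can be assigned integer levels with the following property. In every method, each non-primitive task of the body has a smaller level than the task being reduced, except that the last task may have the same level. A problem has *arity* $r$ if every non-primitive task symbol has at most $r$ arguments. The arities of actions and predicates are unrestricted.

**Ordinals.** For limit ordinals below $\varepsilon_0$ in Cantor normal form, we use the fundamental sequences

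$$(\gamma+\omega^{\beta+1})(n)=\gamma+\omega^\beta\cdot(n+1),\qquad(\gamma+\omega^\lambda)(n)=\gamma+\omega^{\lambda(n)}.$$

Let $N(\alpha)$ be the largest coefficient in the normal form of $\alpha$, including those inside exponents. Induction on normal forms gives, for a limit $\lambda$,

$$N(\lambda(n))\le\max(N(\lambda),n+1),\qquad \alpha<\lambda\ \wedge\ N(\alpha)\le n\ \Longrightarrow\ \alpha<\lambda(n).\tag{1}$$

For a strictly increasing $g$ with $g(n)>n$, the Hardy functions are $g^0(n)=n$, $g^{\alpha+1}(n)=g^\alpha(g(n))$ and $g^\lambda(n)=g^{\lambda(n)}(n)$. We write $H^\alpha$ when $g$ is the successor function, and put $F_\alpha=H^{\omega^\alpha}$.

Let $\mathscr F_{<\alpha}$ consist of the functions computable in time bounded by a fixed iterate of some $F_\beta$ with $\beta<\alpha$. The class $\mathbf F_\alpha$ consists of the problems decidable in time $F_\alpha(f(n))$ for some $f\in\mathscr F_{<\alpha}$. Completeness refers to reductions in $\mathscr F_{<\alpha}$ [13]. We abbreviate

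$$\Omega_0=\omega^\omega,\qquad\Omega_1=\omega^{\omega^{\omega^\omega}},$$

and use two known facts.

- **(A)** [12, Theorem 3.3] If $\alpha>\alpha_0>\dots>\alpha_{\ell-1}$, $N(\alpha)\le n$, and $N(\alpha_j)\le g^j(n)$ for all $j$, then $\ell\le g^\alpha(n)$.
- **(B)** [13, Sections 4 and 5] If $g$ and $f$ are primitive recursive, a problem decidable in time elementary in $g^{\omega^{\Omega_r}}(f(n))$ belongs to $\mathbf F_{\Omega_r}$. Moreover, $\mathbf F_{\Omega_0}$ is closed under multiply-recursive reductions and is strictly contained in $\mathbf F_{\Omega_1}$.

**Embeddings.** Let $\Gamma_c$ be a set of $c$ incomparable letters, each of norm $0$. Disjoint sums and products are ordered componentwise, and the norm of a tuple is the largest norm of a component. For words over an ordered set $A$, we write $a_1\cdots a_m\sqsubseteq b_1\cdots b_n$ if $a_j\sqsubseteq b_{i_j}$ for all $j$, for some $i_1<\dots<i_m$. The norm of a word is the maximum of its length and the norms of its letters.

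A sequence $x_0,x_1,\dots$ is *bad* if $x_i\not\sqsubseteq x_j$ whenever $i<j$. Put $A/x=\{y\in A\mid x\not\sqsubseteq y\}$. We write $A\hookrightarrow B$ if some map $h:A\to B$ does not increase norms and satisfies $h(x)\sqsubseteq h(y)\Rightarrow x\sqsubseteq y$. Such maps preserve bad sequences.

- **(C)** [14, Propositions 3.5 and 3.6] The relation $\hookrightarrow$ is preserved by sums, products and stars. For $x\in A$ we have $(A+B)/x=A/x+B$, and

$$(A\times B)/(x,y)\hookrightarrow (A/x)\times B+A\times(B/y),$$

$$A^*/(x_1\cdots x_n)\hookrightarrow\Gamma_n\times A^n\times\prod_{i=1}^n(A/x_i)^*.$$

## 4 Failure Recovery as a Stack

The couples in our running example behave like a stack from which several cells can be popped at once. We now make this precise.

**Definition 2 (Jump Machine).** A *jump machine* of arity $r$ has finitely many control states, including $q_0$ and $q_f$, and finitely many stacks. Each stack has $r$ *registers*, which hold variables or the constant $1$. A stack *cell* holds a symbol and $r$ register values. Initially the stacks are empty and the registers hold distinct variables.

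An instruction moves from a control state $q$ to a control state $q'$ and performs one of the following operations on one stack.

- $\mathsf{push}(a)$ adds a cell holding $a$ and the current register values.
- $\mathsf{pop}(a)$ chooses *any* cell with symbol $a$, loads its values into the registers, and removes it together with all cells above it.
- $\mathsf{set}(\mathbf Y)$ assigns to the registers a tuple $\mathbf Y$ formed from their old values $X_1,\dots,X_r$ and a fresh variable $Z$.
- $\mathsf{mark}(i)$ replaces the variable in register $i$, if there is one, by $1$ everywhere.
- $\mathsf{test}(i)$ is possible only if register $i$ holds $1$, and changes nothing.

A run from $q_0$ is *accepting* if it reaches $q_f$. It is *strict* if every pop chooses the top cell.

We translate a machine $M$ into a problem $P_M$. Control states become atoms. Each stack gets its own atoms $\mathit{rdy}$, $\mathit{go}$ and $\mathit{tst}$, and an atom $a$ for each stack symbol $a$. We call these its *tokens*. The actions are as follows.

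- $[x\Rightarrow y]$ requires the atom $x$, deletes it, and adds $y$.
- $\mathit{keep}_x$ has no precondition, and deletes all of the stack's tokens except $x$.
- $\mathit{bind}(X)$ requires $\mathit{one}(X)$ and has no effect.
- $\mathit{probe}(X)$ requires $\mathit{zero}(X)$, and deletes all of the stack's tokens.
- $\mathit{fin}$ requires $q_f$ and has no effect.
- $\mathit{fail}$ requires an atom that never holds.

Each stack also gets its own copy of the following tasks and methods, where $\mathbf X=X_1,\dots,X_r$:

$$
\begin{array}{lll}
\mathit{Run}(\mathbf X)&\to\ [\mathit{rdy}\Rightarrow\mathit{go}];\ \mathit{fin}\\
\mathit{Run}(\mathbf X)&\to\ [\mathit{rdy}\Rightarrow\mathit{go}];\ [q\Rightarrow q'];\ B_{op}\\
\mathit{Cell}_a(\mathbf X)&\to\ [\mathit{go}\Rightarrow\mathit{rdy}];\ \mathit{Run}(\mathbf X)\\
\mathit{Cell}_a(\mathbf X)&\to\ \mathit{keep}_a;\ [a\Rightarrow\mathit{rdy}];\ \mathit{Run}(\mathbf X)&(\text{the handler for }a)\\
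\mathit{Test}_i(\mathbf X)&\to\ [\mathit{go}\Rightarrow\mathit{tst}];\ \mathit{probe}(X_i);\ \mathit{fail}\\
\mathit{Test}_i(\mathbf X)&\to\ \mathit{keep}_{\mathit{tst}};\ [\mathit{tst}\Rightarrow\mathit{rdy}];\ \mathit{Run}(\mathbf X)&(\text{the handler for }\mathit{tst})
\end{array}
$$

There is one method of the second kind for each instruction $(q,op,q')$ on that stack, with $B_{op}$ given by this table.

| $op$ | $B_{op}$ |
|---|---|
| $\mathsf{push}(a)$ | $\mathit{Cell}_a(\mathbf X)$ |
| $\mathsf{pop}(a)$ | $[\mathit{go}\Rightarrow a];\ \mathit{fail}$ |
| $\mathsf{set}(\mathbf Y)$ | $[\mathit{go}\Rightarrow\mathit{rdy}];\ \mathit{Run}(\mathbf Y)$ |
| $\mathsf{mark}(i)$ | $\mathit{bind}(X_i);\ [\mathit{go}\Rightarrow\mathit{rdy}];\ \mathit{Run}(\mathbf X)$ |
| $\mathsf{test}(i)$ | $\mathit{Test}_i(\mathbf X)$ |

The initial network has one $\mathit{Run}$ task per stack, with distinct variables and no constraints. The initial state contains $q_0$ and every $\mathit{rdy}$ token. If $r>0$, it also contains $\mathit{one}(1)$ and $\mathit{zero}(0)$. Thus $P_M$ is tail-recursive, has arity $r$, and is propositional when $r=0$.

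The next result states that the translation is exact, although the agent is free to choose the wrong methods and to recover at the wrong couples.

**Proposition 1.** *$P_M$ has a successful trace if and only if $M$ has an accepting run. It has a successful jump-free trace if and only if $M$ has a strict accepting run.*

*Proof.* Call the descendants of one initial task a *thread*. Threads share no variables. Every body is a sequence in which only the last task can be non-primitive. Hence an unfinished thread has exactly one primary task, and its couples form a chain, each containing all of its remaining tasks. A replacement at one of these couples is possible exactly when the primary task is an inapplicable action and the couple has an untried body. It discards all younger couples, and it is a jump exactly when one of those has an untried body.

($\Longrightarrow$) Consider a successful trace. A thread holds at most one token, and cannot regain one after losing it. It can finish only through the body $[\mathit{rdy}\Rightarrow\mathit{go}];\mathit{fin}$. So it never loses its token.

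It follows that $\mathit{Cell}_a$ and $\mathit{Test}_i$ are never reduced by their handlers. They are reduced while the token is $\mathit{go}$, and a handler's first action cannot be blocked and would delete that token. Therefore every untried body is a handler or a body for $\mathit{Run}$. It also follows that $\mathit{probe}$ is never executed, so variables are bound only to $1$.

A thread holding $\mathit{rdy}$ is never blocked. Suppose that a thread makes a replacement while holding a token $x\ne\mathit{rdy}$. If it chooses a body for $\mathit{Run}$, it is immediately blocked again and must make another replacement. It must therefore eventually choose a handler, and this must be a handler for $x$, since any other would delete the token. There is no handler for $\mathit{go}$. So no replacement is made while a thread waits for $[q\Rightarrow q']$ or $\mathit{fin}$.

Call a thread *ready* if its token is $\mathit{rdy}$ and its only task is $\mathit{Run}(\mathbf u)$. A ready thread represents the register values $\mathbf u$ and the stack formed by its $\mathit{Cell}$ couples with untried handlers. We show by induction that a ready thread has no untried handler for $\mathit{tst}$, and that it performs one instruction between consecutive ready moments. Unless it finishes, it executes some $[q\Rightarrow q']$ and reaches $B_{op}$.

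- For $\mathsf{push}$, $\mathsf{set}$ and $\mathsf{mark}$, nothing is blocked, and the effect is that of the operation.
- For $\mathsf{pop}(a)$, the thread is blocked at $\mathit{fail}$ with token $a$. It must use the handler of a $\mathit{Cell}_a$ couple. This consumes the handler and discards all younger couples, as the operation requires. In a jump-free trace no untried handler is ever discarded, so the couple is the top cell.
- For $\mathsf{test}(i)$, if $u_i$ were a variable then $\mathit{probe}(u_i)$ would be applicable and would have to be executed. Hence $u_i=1$ and the probe is blocked. The only untried handler for $\mathit{tst}$ is the one just created. Using it leaves the stack and registers unchanged.

Listing the instructions in the order of their actions $[q\Rightarrow q']$ gives a run of $M$. It reaches $q_f$ because $\mathit{fin}$ is executed, and it is strict if the trace is jump free.

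($\Longleftarrow$) Perform the instructions of an accepting run one at a time as above, and then finish every thread with $\mathit{fin}$. If the run is strict, jumps can be avoided as follows. Before using the top cell's handler, exhaust the untried $\mathit{Run}$ bodies of the younger couples, youngest first. Each of them is immediately blocked. ∎

Two stacks that lose nothing suffice for undecidability. We obtain them either by forbidding jumps or by using variables to detect skipped cells.

**Theorem 1.** *The following are undecidable, even with two initial tasks and totally ordered bodies:*

1. *whether a propositional tail-recursive problem has a successful jump-free trace;*
2. *whether a tail-recursive problem of arity two has a successful trace.*

*Proof.* Strict runs of arity-zero machines with two stacks are the runs of ordinary two-stack machines, for which reachability is undecidable. Part 1 follows from Proposition 1.

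For part 2, give each stack of such a machine two registers, and make the substitutions

$$
\begin{aligned}
\mathsf{push}(a)&\ \mapsto\ \mathsf{set}(X_2,Z);\ \mathsf{push}(a),\\
\mathsf{pop}(a)&\ \mapsto\ \mathsf{mark}(2);\ \mathsf{pop}(a);\ \mathsf{test}(2);\ \mathsf{set}(X_1,X_1).
\end{aligned}
$$

The invariant is that a stack has the form $(a_1,Y_0,Y_1)\cdots(a_m,Y_{m-1},Y_m)$, where the $Y_j$ are distinct variables and register 2 holds $Y_m$. A push preserves this. A pop first binds $Y_m$, so its test succeeds exactly when it chooses the top cell. Its last operation then restores the invariant. Hence the new machine has an accepting run exactly when the old one has a strict accepting run, and Proposition 1 applies. ∎

## 5 Lower Bounds for Arities Zero and One

With fewer registers we tolerate losses during a run and detect them at its end. For this we need a long computation whose result cannot be increased by losses.

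**Definition 3 (Codes).** Fix $p\ge1$. Let $\Lambda_0=\{0,\dots,p\}$, ordered by equality. Let $\Lambda_{j+1}=(\Lambda_j+\{\#_{j+1}\})^*$, ordered by embedding. We omit the subscript of $\#$ when it is clear. Each code $x$ has a *type*, and each non-zero code has a *reduct* $x[n]$ for every $n\in\mathbb N$.

In $\Lambda_0$, the code $0$ is a *zero*, and $i+1$ is a *successor* with $(i+1)[n]=i$. In $\Lambda_{j+1}$, a word without $\#$ is a zero, and $\#v$ is a successor with $(\#v)[n]=v$. Any other word is a *limit*. It has the form $x=u\,y\,\#\,v$, with $u$ free of $\#$ and $y\in\Lambda_j$, and we put

$$
x[n]=\begin{cases}
u\ \#^{n+1}\ y\ v&\text{if $y$ is a zero,}\\
u\ (y[n])^{n+1}\ \#\ y\ v&\text{if $y$ is a successor,}\\
u\ y[n]\ \#\ y\ v&\text{if $y$ is a limit.}
\end{cases}
$$

Codes denote ordinals. We put $\|i\|=i$ in $\Lambda_0$, and for words we put

$$\|\epsilon\|=0,\qquad\|\#v\|=\|v\|+1,\qquad\|y\,v\|=\omega^{\omega^{\|y\|}}\cdot\|v\|.$$

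A code and its ordinal have the same type. We define the *value* $V(x,n)$ to be $n$ if $x$ is a zero, and $V(x[n],n+1)$ otherwise. The next result shows that this recursion terminates with a large number.

**Proposition 2.** *$V$ is well defined. If $\alpha\le\|x\|$ and $N(\alpha)\le m+1\le n$, then $V(x,n)\ge H^\alpha(m)$.*

*Proof.* For a successor $x$ we have $\|x\|=\|x[n]\|+1$. We show by induction on $j$ that every limit $x\in\Lambda_j$ satisfies

$$\|x\|(n)\le\|x[n]\|<\|x\|.\tag{2}$$

Write $x=u_1\cdots u_k\,y\,\#\,v$ with the first $\#$ displayed. Put $\delta=\omega^{\|u_1\|}+\dots+\omega^{\|u_k\|}$, $\beta=\|y\|$, $\gamma=\delta+\omega^\beta$ and $\rho=\omega^\gamma\cdot\|v\|$. Then $\|x\|=\rho+\omega^\gamma$.

If $y$ is a zero, then $\|x[n]\|=\rho+\omega^\delta\cdot(n+1)=\|x\|(n)$. Otherwise, let $\eta=\omega^{\|y[n]\|}\cdot(n+1)$ for a successor $y$, and $\eta=\omega^{\|y[n]\|}$ for a limit $y$. In both cases $(\omega^\beta)(n)\le\eta<\omega^\beta$, using the induction hypothesis in the second. Since $\eta+\omega^\beta=\omega^\beta$, we get $\|x[n]\|=\rho+\omega^{\delta+\eta}$. Now (2) follows from

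$$\gamma(n)\le\delta+(\omega^\beta)(n)\le\delta+\eta<\gamma.$$

In particular, $V$ is well defined.

We prove the bound by induction on $\alpha$. It is clear for $\alpha=0$. Otherwise, let $(\alpha',m')$ be $(\alpha-1,m+1)$ if $\alpha$ is a successor, and $(\alpha(m),m)$ if it is a limit. Then $H^\alpha(m)=H^{\alpha'}(m')$, $\alpha'<\|x\|$, and $N(\alpha')\le m+1\le n$. By (1) and (2), $\alpha'\le\|x[n]\|$. The induction hypothesis gives $V(x[n],n+1)\ge H^{\alpha'}(m')$. ∎

We next show that losses cannot increase the value, and that a loss in the counter strictly decreases it.

**Proposition 3.** *If $x\sqsubseteq x'$ and $m\le n$, then $V(x,m)-m\le V(x',n)-n$.*

*Proof.* If $x'$ is a zero then so is $x$, and both sides are $0$. For non-zero $x'$, we first prove the following by induction on the level $j$ of the codes:

$$x\sqsubseteq x'[n],\quad\text{or}\quad x\text{ and }x'\text{ have the same type and }x[m]\sqsubseteq x'[n].\tag{3}$$

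In $\Lambda_0$ we have $x=x'$, and the second alternative holds. If $x'=\#v'$, then either $x\sqsubseteq v'$, or $x=\#v$ with $v\sqsubseteq v'$.

Now let $x'=u'y'\#v'$ be a limit. Both $u'y'v'$ and $u'\#v'$ embed in $x'[n]$. So the first alternative holds unless the embedding of $x$ uses both $y'$ and the displayed $\#$. In that case $x=uy\#v$ with $u\sqsubseteq u'$, $y\sqsubseteq y'$ and $v\sqsubseteq v'$, and $u$ is free of $\#$. If $y'$ is a zero, then so is $y$, and $x[m]\sqsubseteq x'[n]$. Otherwise, apply the induction hypothesis to $y\sqsubseteq y'$.

- If $y\sqsubseteq y'[n]$, then $x\sqsubseteq u'\,y'[n]\,\#\,v'\sqsubseteq x'[n]$.
- If $y$ and $y'$ have the same type and $y[m]\sqsubseteq y'[n]$, then the same case of Definition 3 applies to $x$ and $x'$, and $x[m]\sqsubseteq x'[n]$.

This proves (3). Let $\ell(x,m)=V(x,m)-m$ be the number of steps from $(x,m)$ to a zero. We finish by induction on $\|x'\|$. The first alternative of (3) gives $\ell(x,m)\le\ell(x'[n],n+1)$. The second gives $\ell(x,m)=1+\ell(x[m],m+1)\le1+\ell(x'[n],n+1)$. Both bounds are at most $\ell(x',n)$. ∎

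It remains to carry out this computation on a jump machine, using $\Lambda_1$ at arity zero and $\Lambda_2$ at arity one.

**Theorem 2.** *For $r\in\{0,1\}$, deciding whether a tail-recursive problem of arity $r$ has a successful trace is $\mathbf F_{\Omega_r}$-hard. This holds with at most fourteen initial tasks and totally ordered bodies, and for propositional problems when $r=0$.*

*Proof.* Take a language in $\mathbf F_{\Omega_r}$. From an input we can compute, in $\mathscr F_{<\Omega_r}$, a number $m$ and a one-tape Turing machine $T$ with two properties. Started on a blank tape, $T$ uses at most $F_{\Omega_r}(m)$ cells, and it accepts exactly when the input is in the language. By Proposition 1, it suffices to build a jump machine of arity $r$ that accepts exactly when $T$ does.

Put $p=m+1$. We spell codes in $\Lambda_2$ by enclosing each of their letters from $\Lambda_1$ in brackets, and we spell numbers in unary. Let $x_0=p\,\#_1$ if $r=0$, and $x_0=\langle p\,\#_1\rangle\,\#_2$ if $r=1$. Then $\|x_0\|=\omega^{\Omega_r(m)}$, whose norm $N$ is $m+1$. By Proposition 2,

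$$V(x_0,m+1)\ge H^{\omega^{\Omega_r(m)}}(m)=F_{\Omega_r}(m).\tag{4}$$

*Storing a code.* A stack is *clear* if it has just one cell, with symbol $\bot$. The machine begins by pushing $\bot$ on every stack. It *writes* a word on a clear stack from left to right, performing $\mathsf{set}(Z)$ for an opening bracket and pushing every other symbol. It *reads* by guessing a correctly spelled word from right to left, and performing:

- $\mathsf{pop}(\rangle);\mathsf{mark}(1)$ for a closing bracket;
- $\mathsf{pop}(a);\mathsf{test}(1)$ for a symbol $a$ inside brackets;
- nothing for an opening bracket;
- $\mathsf{pop}(a)$ for a symbol $a$ outside brackets;
- $\mathsf{pop}(\bot);\mathsf{push}(\bot)$ at the end, which leaves the stack clear.

For $r=0$ there are no brackets, so no registers are used.

If $x$ is written and $y$ is then read, then $y\sqsubseteq x$, and $y=x$ is possible. This is immediate without brackets. With brackets, the cells of each bracketed block share a variable that no other block uses. Popping a block's closing bracket removes all previously marked blocks, after which this block is marked. The tests therefore confine the following symbols to this block. So successive blocks of $y$ embed in distinct blocks of $x$, in order.

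To *scan* a stack, the machine reads it while writing the mirror image on a scratch stack, and then moves it back in the same way. A scan presents a word $y$ to the finite control, in whichever direction is wanted, such that

$$\text{new content}\sqsubseteq y\sqsubseteq\text{old content}.$$

*Taking a step.* Unfolding Definition 3 expresses the relation $(x,n)\mapsto(x[n],n+1)$ on $\Lambda_{r+1}$ by $O(p)$ rule schemes. For example, one scheme for $r=1$ is

$$\big(u\,\langle\#_1v'\rangle\,\#_2\,v,\ n\big)\ \mapsto\ \big(u\,\langle v'\rangle^{n+1}\,\#_2\,\langle\#_1v'\rangle\,v,\ n+1\big).$$

The other schemes for $r=1$ cover $x=\#_2v$, and the cases where the displayed block is free of $\#_1$, has the form $u'\,0\,\#_1v'$, or has the form $u'\,(i+1)\,\#_1v'$.

A scheme has at most five parameters $u,v,u',v',n$. Each ranges over a downward-closed set: all codes of a level, the codes of a level without its $\#$, or the numbers. Each side is built from symbols, parameters and $(n+1)$-th powers, and is monotone in the parameters.

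The pair $(x,n)$ is kept on two main stacks. Each parameter has its own stack and scratch stack. The machine can *spell* a side $E$ of a scheme in either direction. It scans a parameter at each occurrence, and it produces a power by spelling the base once, and once more for each unit seen in a scan of $n$. If the parameters have values $\pi_0$ before and $\pi_1$ afterwards, what is spelled lies between $E(\pi_1)$ and $E(\pi_0)$.

To apply a scheme from a side $E$ to the other side $E'$, either forwards or backwards, the machine does the following.

1. It guesses and writes the parameters.
2. It spells $E$ from right to left, reading what is spelled from the main stacks.
3. It spells $E'$ from left to right, writing what is spelled on the main stacks.
4. It clears the parameter stacks.

Let $\pi$ be the parameter values between stages 2 and 3. Then $E(\pi)$ embeds in the old pair, and the new pair embeds in $E'(\pi)$. Since $V(E(\pi))=V(E'(\pi))$, Proposition 3 shows that the value of the main stacks does not increase. Every exact step is possible in both directions.

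*The machine.* It runs in five phases.

1. Write $(x_0,m+1)$ on the main stacks.
2. Apply any number of schemes forwards.
3. Read the counter, creating one blank tape cell per unit. Simulate $T$ on these cells using two further stacks, with one push for each pop. If $T$ accepts, read both tape stacks and write one counter unit per cell read.
4. Apply any number of schemes backwards.
5. Read $(x_0,m+1)$ from the main stacks, and accept.

This uses fourteen stacks. Suppose that $T$ accepts. The machine can run without losses until its code is a zero. By (4) it then has enough tape to simulate $T$, and afterwards it can retrace its steps and accept.

Conversely, consider an accepting run. The value starts at $V(x_0,m+1)$ and is not increased by phases 2 to 4. By Proposition 3 it is at least $V(x_0,m+1)$ when phase 5 begins. So phase 3 preserves it. Skipping a cell in phase 3 would decrease the counter, and hence the value. Therefore the simulation is exact, and $T$ accepts. ∎

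## 6 An Algorithm for Arities Zero and One

Our algorithm computes a bound on the length of a shortest successful trace, and then tries all traces within that bound. We first show that the network component of a configuration stays bounded. For tasks this is the usual argument for tail recursion [2], but here we must also account for inherited constraints.

**Proposition 4.** *There is an elementary function $b$ such that every network in a trace of a tail-recursive problem of size $s$ has at most $b(s)$ symbols.*

*Proof.* Call an instance of a body *open* while its last task is in the network, and regard the initial network as always open. A last task becomes primary only after the other tasks of its body, and their descendants, have left the network. Hence every task in the network belongs to an open body. Also, in a body that is not open, only the last task can have descendants in the network. So each task has at most one topmost open body below it.

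An open body below an open method-body descends from a non-last task, and so belongs to a task of smaller level. The open bodies thus form a tree of degree and depth at most $s$. There are at most $w=s^{s+2}$ open bodies and at most $w$ tasks.

Open bodies contribute at most $sw$ constraints. Call the remaining constraints *orphans*, and call an after-constraint *due* if its left end is finished. A right end always mentions at least one task, and only tasks in the network, because executing any of them deletes the constraint. Consider the step at which a body with last task $n$ ceases to be open.

- If $n$ is executed or reduced, the body's other tasks are complete. Each of its remaining constraints is therefore due or has right end $n$. Execution deletes the latter constraints. Reduction gives them the right end $\mathit{fst}[L]$, where $L$ is the set of new labels.
- If $n$ is removed by a replacement, then $S'$ contains $n$ and all other remaining descendants of the body. No expression in the body's constraints contains $n$, so clause 1 of the replacement leaves them unchanged. Clause 2 then leaves only due ones.

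Thus each orphan that is not due has a right end $\mathit{fst}[L]$, and $|L|\ge2$ for as long as it survives. Orphans from different bodies have different sets $L$. Indeed, a newly created $L$ has only new labels, whereas each older set retains an old label. Later steps either delete a constraint or transform these sets injectively. So there are at most $s2^w$ such orphans.

Finally, every due constraint was present, and not due, just before the latest action. There are therefore at most $2s(w+2^w)$ constraints, each of size $O(s+w)$. ∎

All unbounded information is therefore in the couples. We isolate the part of it that can affect later steps, identifying each couple by the reduction that created it.

**Definition 4 (Outline).** A *frame* is a couple, other than the initial one, that contains a task of the current network. Its *live set* is the set of those tasks. Its *annotation* consists of:

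- its *head*, the reduced task with all substitutions so far applied;
- its set of untried methods;
- its *scope*, the labels in its set that are mentioned anywhere in the current network.

A frame is *below* another if its set is a proper subset of the other's. The *outline* of $\langle d,\mathcal I,R\rangle$ consists of $d$, $\mathcal I$, and the ordered set of annotated frames. We write $P\preceq O$ if $P$ is obtained from $O$ by deleting frames and injectively renaming labels and variables.

The sets of any two frames are disjoint or strictly nested. This is preserved by every step, since bodies have at least two tasks. A couple that has ceased to be a frame is never blocked again. The steps act on outlines as follows.

- An action is determined by $d$ and $\mathcal I$. Its substitution is applied to all heads.
- A reduction of $n$ replaces $n$ by the new labels in all scopes. It adds a frame below exactly those whose scope contained $n$.
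- For a replacement at a frame $f$, its availability and the new network depend only on $d$, $\mathcal I$, the annotation of $f$, and the chosen method. The frames below $f$ are deleted, and $f$ loses that method. In the scopes of $f$ and the frames above it, the live set of $f$ is replaced by the new labels.

After each step, scopes are restricted to the labels still mentioned, and frames with empty live sets are dropped. These rules apply equally to outlines from which frames have been deleted, and they show that

$$\text{a step commutes with deleting frames at which it makes no replacement.}\tag{5}$$

This is where jumps are needed. In a jump-free trace, an additional frame below $f$ could forbid a replacement at $f$.

The next result turns a shortest successful trace into a bad sequence. It adapts the backward analysis of well-structured systems [9, 14].

**Proposition 5.** *Consider a tail-recursive problem of size $s$ and arity $r\le1$ whose shortest successful trace has $k$ steps. Then there is a bad sequence $z_0,\dots,z_k$, with $z_j$ of norm at most $j$, in*

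$$A_0=\Gamma_c\times(\Gamma_c^*)^c\quad(r=0),\qquad\quad A_0=\Gamma_c\times\big((\Gamma_c^*)^*\big)^c\quad(r=1),$$

*where $c$ is an elementary function of $s$.*

*Proof.* Let $O_0,\dots,O_k$ be the outlines of the trace. Let $P_i$ be $O_i$ restricted to the frames at which a replacement is made later in the trace. Then $P_i$ has at most $k-i$ frames.

By (5) and backward induction on $i$, every outline $O$ with $P_i\preceq O$ can reach the empty network in $k-i$ steps. Suppose that $P_j\preceq P_i$ for some $i<j$. Then $P_j\preceq O_i$, which gives a successful trace of $i+k-j<k$ steps. Hence $P_k,\dots,P_0$ is bad for $\preceq$.

It remains to encode each $P_i$ in $A_0$ so that an embedding of encodings implies $\preceq$, and so that the norm is at most the number of frames.

A *segment* of $O_i$ is the set of frames with a given live set. Each segment is a chain. For frames in different segments, one is below the other exactly when its live set is a proper subset of the other's. Call a variable *public* if it occurs in the network or in the head of the top frame of a segment. Call the other variables in heads *private*. In our running example the $k$ frames form one segment, and $L$ is public.

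By Proposition 4, the numbers of labels, segments and public variables are elementary in $s$. Rename the labels and public variables of each $O_i$ into a fixed pool of that size. The *letter* of a frame is its annotation, with any private variable replaced by a placeholder. Choose an elementary $c$ that bounds the numbers of possible pairs $(d,\mathcal I)$, letters, and live sets.

For $r=0$, encode $P_i$ by its pair $(d,\mathcal I)$ and, for each possible live set, the word of letters of its frames in that segment, from the top down. An embedding of encodings then directly gives $\preceq$.

For $r=1$, we claim that the frames of $O_i$ whose argument is a given private variable $X$ form an interval of one segment. Start at such a frame and move to its parent for as long as the argument is $X$. No frame with argument $X$ is the top of its segment, so we stay in the same segment. We stop at a frame whose body contains $X$ but whose head does not. That body introduced $X$, and $X$ is introduced only once. So all frames with argument $X$ form an interval immediately below this frame, which proves the claim.

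Split each segment of $P_i$ into *blocks*. The frames sharing a private variable form one block, and every other frame forms a block by itself. By the claim, blocks are intervals. Encode the segment by its word of blocks, each block being a word of letters. An embedding of encodings sends distinct blocks into distinct blocks, and preserves letters and their order. It thus gives an embedding of frames together with an injective renaming of private variables, as $\preceq$ requires.

Let $z_j$ be the encoding of $P_{k-j}$. ∎

We can now match the lower bounds. The length estimate below extends the residual method of [14] to nested stars.

**Theorem 3.** *For $r\in\{0,1\}$, deciding whether a tail-recursive problem of arity $r$ has a successful trace is $\mathbf F_{\Omega_r}$-complete.*

*Proof.* Hardness is Theorem 2. For membership we bound the number $k$ in Proposition 5.

Call an expression *normal* if it has the form $\sum_i\prod_jA_{ij}^*$ with each $A_{ij}$ normal. The empty sum denotes the empty set, and the empty product denotes $\Gamma_1$. Using the natural sum $\oplus$ of ordinals, define

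$$o\Big(\sum_i\prod_jA_{ij}^*\Big)=\bigoplus_i\omega^{\bigoplus_j\omega^{o(A_{ij})}}.$$

Sums and products of normal expressions become normal when multiplied out, and $o$ takes them to natural sums and natural products. If the size of an expression counts all its summands and factors, then $N(o(A))$ is at most the size of $A$.

We claim that for every normal $A$ and $z\in A$, there is a normal $A'$ with $A/z\hookrightarrow A'$ and $o(A')<o(A)$. We use structural induction and fact (C).

- For a star $B^*$ and $z=y_1\cdots y_n$, take $\Gamma_n\times B^n\times\prod_i(B_i')^*$, where $B_i'$ is given by the induction hypothesis for $B$ and $y_i$. Each factor has an ordinal below $o(B^*)=\omega^{\omega^{o(B)}}$. The ordinals below this one are closed under natural product.
- For a product of stars, take the sum of the products obtained by reducing one factor at a time. Each summand has a smaller ordinal than the original product. That product's ordinal is a power of $\omega$, so the natural sum is smaller too. This includes the empty product, whose residual is empty.
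- For a sum, reduce the summand that contains $z$.

The construction is primitive recursive. So there is a fixed, strictly increasing, primitive recursive $g$ with $g(t)>t$ such that $A'$ has size at most $g(t)$ whenever $t$ bounds the size of $A$ and the norm of $z$.

Write $A_0$ as a normal expression, and let $n$ be its size, which is elementary in $s$. We have

$$o(A_0)=\omega^{\omega^c\cdot c}\cdot c\quad(r=0),\qquad\quad o(A_0)=\omega^{\omega^{\omega^{\omega^c}}\cdot c}\cdot c\quad(r=1).$$

In both cases $o(A_0)<\omega^{\Omega_r}$.

The elements $z_1,\dots,z_k$ lie in $A_0/z_0$. By the claim, they map to a bad sequence in some $A_1$ with $o(A_1)<o(A_0)$, and their norms do not increase. Repeating this gives $o(A_0)>o(A_1)>\dots>o(A_k)$, where $A_j$ has size at most $g^j(n)$. Fact (A) yields

$$k\le g^{\omega^{\Omega_r}}(n).$$

The algorithm computes this bound and enumerates all traces within it, up to the choice of fresh names. The enumeration takes time elementary in the bound. Membership follows from fact (B). ∎

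Finally, these results limit what can be achieved by preprocessing a problem. For planning, variables can be removed by grounding, which preserves tail recursion. For acting, they cannot.

**Theorem 4.** *Among tail-recursive problems:*

1. *no computable map from arity two to arity one or zero preserves whether a successful trace exists;*
2. *no multiply-recursive map from arity one to arity zero does so;*
3. *given a propositional problem that has a successful trace, it is undecidable whether it has a successful jump-free trace.*

*Proof.* By Theorem 3, a map as in part 1 would contradict Theorem 1(2). A map as in part 2 would place an $\mathbf F_{\Omega_1}$-hard problem in $\mathbf F_{\Omega_0}$. Every problem in $\mathbf F_{\Omega_1}$ would then be decidable in $\mathscr F_{<\Omega_1}$, contradicting the strictness of the hierarchy [13, Section 5]. Given an algorithm for part 3, we could first decide whether any successful trace exists, by Theorem 3, and run the algorithm if one does. This would contradict Theorem 1(1). ∎

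## 7 Discussion and Future Work

Tail recursion bounds the tasks that an agent still has to do, but not the alternatives that it remembers. We have shown that the power of this memory depends on two choices in the semantics: where recovery may resume, and when variables are bound. The depth-first policy, which forbids jumps, makes success undecidable. Allowing jumps restores decidability for tasks with at most one argument, and already fails to do so for tasks with two.

Our results concern the existence of a successful trace. An agent that does not look ahead would also benefit from knowing that *every* maximal execution succeeds, and we have not classified that question. Nor have we considered tasks that arrive from the environment, which can make the network unbounded. Theorem 2 uses fourteen initial tasks, and we have not tried to minimise this number.

De Silva [7] proposes a semantics in which a tried method may be tried again after the state has changed. Our encoding relies on a handler being consumed when it is used, so the classification would have to be revisited for that semantics.
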